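# A Sharp Two-Point Regularity Bound for Nondegenerate Distributionally Robust Controllers with Light-Tailed Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the regularity of a distributionally robust safe stabilizing controller depends on the number $N$ of uncertainty samples. We fix the risk level and take independent samples from a density that is $O(e^{-b\|\xi\|^a})$, $0<a\le1$, and is continuous and positive inside its convex support. On a compact set where the large-sample limit of the program is strictly feasible and nondegenerate, we prove that, with high probability, the inputs at any two states a distance $\delta$ apart differ by $O(\delta+\sqrt{\eta_N\delta})$, where $\eta_N=(\log N)^{1/a}/N$. Closed-loop solutions in this set with a common initial state stay within $O(\eta_N)$ of each other over bounded times. Changing the controller by $O(\eta_N)$ makes it Lipschitz, uniformly in $N$, and keeps it feasible. An example shows that all three orders are optimal under these assumptions.

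## I. Introduction

Controllers for uncertain systems are often computed by solving a convex program at each state. In the design of Long, Yi, Cortés and Atanasov [2], the program imposes control Lyapunov function (CLF) and control barrier function (CBF) conditions for every distribution close to a set of samples. Mestres, Long, Atanasov and Cortés [1] analyzed its feasibility and regularity. Their Proposition V.1 asserts that the controller is point-Lipschitz at strictly feasible states when the risk level satisfies $\epsilon\le1/N$. A point-Lipschitz bound has one fixed endpoint, and its constant and neighborhood may depend on that endpoint and on the data. It therefore does not compare two trajectories or describe the effect of collecting more samples. We address both questions.

*Literature Review.* The argument in [1] relies on the study of second-order cone programs (SOCPs) in [3]. For smooth strongly convex programs, strict feasibility yields point-Lipschitz and Hölder continuity [4, Prop. 3.2]. It yields neither local Lipschitz continuity [5] nor uniqueness of closed-loop solutions [4, Ex. 4.2]. Local Lipschitz continuity follows from linear independence or constant rank conditions on the active constraints [6], [7], and recent safe control designs still assume linear independence [8], [9]. These conditions concern the program actually solved. Section VI shows that a sampled program can have a non-Lipschitz solution even though its limit satisfies them.

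One can also compare the sampled controller with its limit. This leaves an additive error, typically of order $N^{-1/2}$ [10]. Even after linearization, the remainder for a sample quantile is of order $N^{-3/4}$ up to logarithms [11].

Several of our tools have precedents. Estimating on a fixed active set and then joining the pieces goes back to Hager [6]. Our count of samples near a hyperplane is a weighted analogue of oscillation bounds for empirical processes [12]. Quadratic smoothing of the conditional value-at-risk (CVaR) appears in [13], and smoothing with a sample-size-dependent bandwidth is used in quantile regression [14]. Our example builds on the mechanism of those in [4], [5].

*Statement of Contributions.* We work under Assumptions III.1 and III.2, which require a light-tailed density and a strictly feasible, nondegenerate limit program. Our first contribution is the high-probability estimate
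$$\|u_N(x)-u_N(x')\|\le C\big(\|x-x'\|+\sqrt{\eta_N\|x-x'\|}\big)$$
for the sampled controller $u_N$. It holds simultaneously for all pairs of states in a compact set, for any fixed risk level, with $C$ independent of $N$. Thus $u_N$ is uniformly Lipschitz at all scales above $\eta_N$, a rate that does not depend on the dimension of the uncertainty. Our second contribution is a slightly tightened SOCP whose solution is uniformly Lipschitz at every scale and lies within $O(\eta_N)$ of $u_N$. Our third contribution is a CBF safety filter that attains matching lower bounds. We also treat $\epsilon\le1/N$ for distributions on smooth, positively curved convex bodies, with a slower rate that we do not claim to be optimal.

Our hypotheses include some that are absent from [1]. An addition is unavoidable, since Remark III.3 shows that strict feasibility alone does not even give point-Lipschitz continuity.

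## II. Preliminaries

This section recalls the form of the robust constraints and two facts about empirical distributions.

We write $[N]=\{1,\dots,N\}$, $(s)_+=\max(s,0)$, $\langle\xi\rangle=1+\|\xi\|$, and $\underline u=(1,u)$. The map $\pi:\mathbb R^{m+1}\to\mathbb R^m$ deletes the first coordinate, and $\partial g$ is the convex subdifferential. The constant $C$ may change from line to line, but never depends on $N$, the samples, or the states being compared. A statement holds *with overwhelming probability* (w.o.p.) if, for each $\nu>0$, it holds with probability at least $1-N^{-\nu}$ for all $N\ge N_0$. Here $N_0$ and the constants in the statement may depend on $\nu$.

### A. Distributionally Robust Safety and Stability Constraints

Consider the system
$$\dot x=\Big(F(x)+\sum_{j=1}^kW_j(x)\xi^{(j)}\Big)\underline u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $\xi\in\mathbb R^k$ has unknown distribution $\mathbb P^*$. CLF and CBF conditions for (1) take the form $\underline u^Tq_l(x)+\underline u^TR_l(x)\xi\le0$, $l\in[M]$. We assume that $F$, $W_j$, $q_l$, $R_l$ and a nominal controller $\kappa:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz.

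For $\epsilon\in(0,1)$, the CVaR of $y^T\xi$ under a distribution $\mathbb P$ is
$$\varphi_{\mathbb P}(y)=\min_{\tau\in\mathbb R}\big\{\tau+\epsilon^{-1}\mathbb E_{\mathbb P}(y^T\xi-\tau)_+\big\}.\tag{2}$$
Let $\mathbb P_N$ be the empirical distribution of independent samples $\xi_1,\dots,\xi_N$ from $\mathbb P^*$. Write $\varphi_N$ and $\varphi_*$ for (2) under $\mathbb P_N$ and $\mathbb P^*$. By [2, Prop. IV.1], see also [1, eq. (12)], the $l$th condition has nonpositive CVaR throughout the 1-Wasserstein ball of radius $r_N$ around $\mathbb P_N$ if and only if
$$\underline u^Tq_l(x)+g_N(R_l(x)^T\underline u)\le0,\qquad g_N(y):=\varphi_N(y)+\frac{r_N}{\epsilon}\|y\|.\tag{3}$$
As in [1, eq. (10)], each constraint has its own threshold $\tau$.

Linear programming duality shows that every $\zeta\in\partial\varphi_N(y)$ has the form
$$\zeta=\frac1{\epsilon N}\sum_{i}\theta_i\xi_i,\qquad\theta\in[0,1]^N,\quad\sum_i\theta_i=\epsilon N,\tag{4}$$
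where, for some threshold $\tau$, we have $\theta_i=1$ if $y^T\xi_i>\tau$ and $\theta_i=0$ if $y^T\xi_i<\tau$.

### B. Uniform Deviation Bounds

Let $\mathcal S$ consist of all halfspaces and all intersections of a slab with one fixed ball. This class has finite VC dimension. Hence [15, Thm. 5.1] gives, w.o.p.,
$$|\mathbb P_N(S)-\mathbb P^*(S)|\le C\sqrt{\mathbb P^*(S)\frac{\log N}N}+C\frac{\log N}N\quad\text{for all }S\in\mathcal S.\tag{5}$$
In particular, $\mathbb P_N(S)\ge\mathbb P^*(S)/2-C(\log N)/N$.

If $\mathbb P^*$ has moments of all orders, its 1-Wasserstein distance to $\mathbb P_N$ is w.o.p. below any fixed positive number [16, Thm. 2]. The integrand in (2) is $\|y\|$-Lipschitz in $\xi$. So for each fixed $\epsilon$ and $\beta>0$, w.o.p.,
$$|\varphi_N(y)-\varphi_*(y)|\le\beta\|y\|\quad\text{for all }y.\tag{6}$$

## III. Problem Statement

For a convex function $g:\mathbb R^k\to\mathbb R$, define
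$$u_g(x)=\arg\min_u\ \tfrac12\|u-\kappa(x)\|^2\quad\text{s.t.}\quad\Gamma_l^g(x,u):=\underline u^Tq_l(x)+g(R_l(x)^T\underline u)\le0,\quad l\in[M].\tag{7}$$
A constraint is *uncertain* if $R_l$ is not identically zero. In the other constraints, such as input bounds, the term containing $g$ is omitted. The controller studied in [1] is $u_N:=u_{g_N}$.

**Assumption III.1** *(Sampling model):* The risk level $\epsilon\in(0,1)$ is fixed, and the radii $r_N\ge0$ converge to some $r\ge0$. The distribution $\mathbb P^*$ has convex support and a density $p$ that is continuous and positive in the interior of the support. Moreover, $p(\xi)\le b_0e^{-b\|\xi\|^a}$ for some $b_0,b>0$ and $a\in(0,1]$.

Every log-concave density qualifies with $a=1$, including Gaussian densities and uniform densities on convex bodies. We set
$$\eta_N=\frac{(\log N)^{1/a}}N,\qquad g_\infty(y)=\varphi_*(y)+\frac r\epsilon\|y\|,\qquad u_\infty=u_{g_\infty}.$$
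Hyperplanes have probability zero, so the expression minimized in (2) under $\mathbb P^*$ is differentiable for $y\ne0$. Hence the convex Lipschitz function $g_\infty$ is differentiable away from the origin.

**Assumption III.2** *(Nondegenerate limit program):* The set $\mathcal X\subset\mathbb R^n$ is compact. At each $x\in\mathcal X$, the program (7) with $g=g_\infty$ has the following properties:

(a) it is strictly feasible;

(b) $R_l(x)^T\underline u_\infty(x)\ne0$ for each uncertain constraint active at $u_\infty(x)$;

(c) the $u$-gradients at $u_\infty(x)$ of any $m$ or fewer active constraints are linearly independent.

Strict feasibility forces active gradients to be nonzero. Thus (c) follows from (a) and (b) when $M=1$ or $m=1$. When a CLF constraint is present, (a) excludes the equilibrium from $\mathcal X$.

**Remark III.3** *(Conditions (b) and (c) cannot be omitted):* Suppose $g=\gamma\|\cdot\|$ with $\gamma>0$. Take $\kappa=(1,-1)$ and the single constraint $\sqrt{x^2+u_1^2}\le u_2$, which is always strictly feasible. The solution at $x=0$ is the origin. For $x\ne0$, minimizing over the boundary gives
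$$2u_1=1-u_1/\sqrt{x^2+u_1^2}.$$
As $x\to0$ we have $u_1\to0$. The equation then forces $x/u_1\to0$ and $u_1\sim(x^2/4)^{1/3}$. So the solution is not point-Lipschitz at $0$.

This $g$ equals $g_N$ when all samples vanish and $r_N=\gamma\epsilon$. Hence [1, Prop. V.1], as stated, needs a condition such as (b). The function $g_\infty$ also has this form when $\mathbb P^*$ is rotation invariant, and our estimate would make $u_\infty$ Lipschitz on letting $N\to\infty$.

For (c), take $\kappa=0$ and the constraints $u_1\ge1$ and $u_1+x_1u_2\ge1+x_2$, a reduced form of the example in [5]. The solutions at $(s,0)$ and $(s,s^2)$ are $(1,0)$ and $(1,s)$, for every $N$. •

Our goal is to find the optimal modulus of continuity of $u_N$ on $\mathcal X$ under these two assumptions.

## IV. Feasibility Analysis

We first show that feasibility and nondegeneracy persist, with uniform constants, under nonsmooth perturbations of $g_\infty$. Given $g$ and $x$, write
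$$A_l=[\,q_l(x)\ \ R_l(x)\,],\qquad y_l=R_l(x)^T\underline u_g(x).$$
The $u$-subgradients of $\Gamma_l^g$ at $u_g(x)$ are the vectors $v_l=\pi A_l(1,\zeta_l)$ with $\zeta_l\in\partial g(y_l)$. For constraints that are not uncertain we take $\zeta_l=0$.

**Proposition IV.1** *(Uniform feasibility near the limit program):* Let $g_\infty$ be any convex Lipschitz function that is differentiable away from the origin and satisfies Assumption III.2. There is $B\ge1$ such that, for every convex $g$ with
$$|g(y)-g_\infty(y)|\le(1+\|y\|)/B\quad\text{for all }y\tag{8}$$
and every $x$ within distance $1/B$ of $\mathcal X$, the following hold.

(i) Some $\hat u$ with $\|\hat u\|\le B$ satisfies $\Gamma^g_l(x,\hat u)\le-1/B$ for all $l$. The map $u_g$ is continuous at $x$. The vector $u_g(x)$ and all subgradients of $g$ have norm at most $B$.

(ii) If constraint $l$ is uncertain and $\Gamma_l^g(x,u_g(x))\ge-1/B$, then $\|y_l\|\ge1/B$.

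(iii) For every set $I$ of at most $m$ active constraints, every choice of subgradients $v_l$, and every $\alpha\in\mathbb R^I$, we have $\|\sum_{l\in I}\alpha_lv_l\|\ge\|\alpha\|/B$.

*Proof.* We begin with a convergence property. Suppose $x_j\to x$, $g^j\to g$ locally uniformly, and (7) is strictly feasible for $(g,x)$. Each strictly feasible point is feasible for $(g^j,x_j)$ when $j$ is large. Hence the sequence $u_{g^j}(x_j)$ is bounded. Each of its cluster points is feasible and at least as close to $\kappa(x)$ as every strictly feasible point. Strictly feasible points are dense in the feasible set, so $u_{g^j}(x_j)\to u_g(x)$.

By (a) and compactness, finitely many inputs provide a uniform feasibility margin for $g_\infty$ on a neighborhood of $\mathcal X$. For large $B$, half of this margin survives the perturbation (8). This gives $\hat u$ and a uniform bound on $u_g(x)$. Continuity follows from the convergence property. A convex function bounded above by $C(1+\|y\|)$ has subgradients of norm at most $C$. Thus (i) holds for all large $B$.

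Suppose (ii) or (iii) fails for a sequence $B_j\to\infty$, with functions $g^j$ and states $x_j$. Pass to a subsequence on which $x_j\to x\in\mathcal X$ and the offending index or index set is constant. Then $u_{g^j}(x_j)\to u_\infty(x)$, and the offending constraints are active in the limit. A failure of (ii) contradicts (b). In a failure of (iii), the bounded subgradients $\zeta_l$ of uncertain constraints cluster at subgradients of $g_\infty$, which are gradients by (b). Normalizing $\alpha$ and passing to the limit contradicts (c). ∎

**Remark IV.2** *(Relation to the earlier sufficient condition):* The slack hypothesis of [1, Prop. IV.4], with positive slacks, gives (a) for $r=0$. The radii used there tend to zero, so they are covered by Assumption III.1. •

## V. Regularity Analysis

The first result of this section is deterministic. It converts a bound on the jumps of $\partial g$ into a modulus of continuity for $u_g$.

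**Proposition V.1** *(From subgradient jumps to controller regularity):* In the setting of Proposition IV.1, let the convex function $g$ satisfy (8). Suppose that, for some $L,\eta\ge0$,
$$\|\zeta-\zeta'\|\le L(\|y-y'\|+\eta)\tag{9}$$
whenever $\|y\|,\|y'\|\ge1/B$, $\zeta\in\partial g(y)$ and $\zeta'\in\partial g(y')$. Then
$$\|u_g(x)-u_g(x')\|\le C\big(\|x-x'\|+\sqrt{\eta\|x-x'\|}\big)\quad\text{for all }x,x'\in\mathcal X,\tag{10}$$
where $C$ depends only on $L$, $\mathcal X$ and the limit program.

*Proof.* Since $u_g$ is bounded, it suffices to treat two states at distance at most $1/B$. Proposition IV.1 then applies along the segment joining them.

For $I\subset[M]$ with $|I|\le m$, let $E_I$ be the set of states on the segment at which all constraints in $I$ are active and
$$u-\kappa+\sum_{l\in I}\lambda_lv_l=0\tag{11}$$
for some $\lambda_l\ge0$ and subgradients $v_l$. Here $u$ is the value of $u_g$. The KKT conditions and Carathéodory's theorem for cones show that the sets $E_I$ cover the segment. Proposition IV.1(iii) gives $\|\lambda\|\le C$. Each $E_I$ is closed, because $u_g$ is continuous and $\partial g$ is bounded with closed graph.

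*Step 1: two states in the same $E_I$.* Mark quantities at the second state with a prime. Let $\delta$ be the distance between the states and $e=\|u-u'\|$. For $l\in I$, put $z_l=A_l^T\underline u$ and $\mu_l=\lambda_l(1,\zeta_l)$. If constraint $l$ is uncertain, its activity at both states gives
$$(1,\zeta_l)^T(z_l-z_l')=g(y_l')-g(y_l)-\zeta_l^T(y_l'-y_l)\ge0.$$
Otherwise the left side is zero. Multiply by $\lambda_l$ and add the same inequality with the states exchanged:
$$(\mu_l-\mu_l')^T(z_l-z_l')\ge0.\tag{12}$$

Subtract the two copies of (11) and take the inner product with $u-u'$. Since $A_l^T(\underline u-\underline u')=z_l-z_l'-(A_l-A_l')^T\underline u'$, we obtain
$$\begin{aligned}e^2={}&(u-u')^T(\kappa-\kappa')-\sum_{l\in I}(\mu_l-\mu_l')^T(z_l-z_l')\\&+\sum_{l\in I}\underline u'^T(A_l-A_l')(\mu_l-\mu_l')-\sum_{l\in I}(\underline u-\underline u')^T(A_l-A_l')\mu_l'.\end{aligned}$$
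By (12) and the Lipschitz continuity of the data,
$$e^2\le C\delta e+C\delta\sum_{l\in I}\|\mu_l-\mu_l'\|.\tag{13}$$

We have $\|y_l-y_l'\|\le C(\delta+e)$. By Proposition IV.1(ii) and (9), both $\|\zeta_l-\zeta_l'\|$ and $\|v_l-v_l'\|$ are at most $C(\delta+e+\eta)$. Equation (11) also gives
$$\sum_{l\in I}(\lambda_l-\lambda_l')v_l=(\kappa-\kappa')-(u-u')-\sum_{l\in I}\lambda_l'(v_l-v_l').$$
By Proposition IV.1(iii), the bound $C(\delta+e+\eta)$ therefore holds for $\|\lambda-\lambda'\|$, and hence for $\|\mu_l-\mu_l'\|$. Now (13) reads $e^2\le C\delta(\delta+e+\eta)$, so $e\le C(\delta+\sqrt{\eta\delta})$.

*Step 2: joining the pieces.* Start at one end of the segment. As long as the other end has not been reached, some $E_I$ contains points beyond the current point and arbitrarily close to it. Being closed, this $E_I$ contains the current point. Move to the last point of $E_I$. No set is used twice, so the other end is reached in at most $2^M$ moves. Summing the estimates from Step 1 proves (10). ∎

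To verify (9) for $g_N$, we count samples near hyperplanes. For a unit vector $y$, $\tau\in\mathbb R$ and $h\ge0$, let
$$S(y,\tau,h)=\{\xi:|y^T\xi-\tau|\le h\langle\xi\rangle\}.$$

**Lemma V.2** *(Weighted number of samples near a hyperplane):* Under Assumption III.1, w.o.p.,
$$\frac1N\sum_{i:\ \xi_i\in S(y,\tau,h)}\langle\xi_i\rangle\le C(h+\eta_N)\quad\text{for all }\|y\|=1,\ \tau\in\mathbb R,\ h\ge0.\tag{14}$$

*Proof.* Fix $S=S(y,\tau,h)$. For an integer $j\ge1$, the part of $S$ with $j\le\langle\xi\rangle<j+1$ lies in a slab of width $2h(j+1)$ and in a ball of radius $j$. Its volume is at most $Chj^k$. Summing over $j$ with the density bound gives
$$\mathbb E\big[\langle\xi\rangle e^{b\langle\xi\rangle^a/2}\mathbf 1_S\big]\le Ch.\tag{15}$$
Since $S(y,0,1)=\mathbb R^k$, Markov's inequality and a union bound show that w.o.p. $\max_i\langle\xi_i\rangle\le D:=(C\log N)^{1/a}$.

Let $X_i=\langle\xi_i\rangle\mathbf 1\{\xi_i\in S,\ \langle\xi_i\rangle\le D\}$ and $s=bD^{a-1}/2$. Because $a\le1$, we have $sX_i\le b\langle\xi_i\rangle^a/2$. The inequality $e^v\le1+ve^v$ and (15) give $\mathbb Ee^{sX_i}\le e^{Csh}$. Consequently, for every $\nu'>0$,
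$$\Pr\Big(\sum_iX_i>CNh+\frac{\nu'\log N}s\Big)\le N^{-\nu'}.\tag{16}$$
Note that $(\log N)/s\le C(\log N)^{1/a}$.

Apply (16), with $\nu'$ large, to all $\hat y$ in a $1/N$-net of the sphere and all $\hat\tau\in[-2D,2D]$ and $\hat h\in[0,3]$ that are multiples of $1/N$. The number of such triples is polynomial in $N$, so w.o.p. the bound holds for all of them.

If $h\le1$ and $|\tau|\le2D$, then $S(y,\tau,h)\subset S(\hat y,\hat\tau,\hat h)$ for one of these triples with $\hat h\le h+2/N$. This gives (14) in that range. If $h\le1$ and $|\tau|>2D$, the set contains no sample. The case $h>1$ follows from the bound for $S(y,0,1)=\mathbb R^k$. ∎

**Proposition V.3** *(Subgradients of the empirical CVaR):* Under Assumption III.1, w.o.p.,
$$\|\zeta-\zeta'\|\le C(\|y-y'\|+\eta_N)$$
for all unit vectors $y,y'$ and all $\zeta\in\partial\varphi_N(y)$, $\zeta'\in\partial\varphi_N(y')$.

*Proof.* For each unit $y$ there is a unique $\tau_*(y)$ with $\mathbb P^*(y^T\xi\ge\tau_*(y))=\epsilon$, and $\tau_*$ is continuous. The hyperplane $y^T\xi=\tau_*(y)$ meets the interior of the support. By compactness of the sphere, it passes through the center of a ball of fixed radius, inside a fixed bounded set, on which $p$ has a fixed positive lower bound. Hence there is $c>0$ such that
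$$\mathbb P^*(y^T\xi\in J,\ \|\xi\|\le1/c)\ge c|J|\tag{17}$$
for every unit $y$ and every interval $J\subset[\tau_*(y)-c,\tau_*(y)+c]$.

Work on the event where (5) and (14) hold. Represent $\zeta$ and $\zeta'$ as in (4), with weights $\theta,\theta'$ and thresholds $\tau,\tau'$. We have $\mathbb P_N(y^T\xi>\tau)\le\epsilon\le\mathbb P_N(y^T\xi\ge\tau)$. For large $N$, (5) and (17) therefore give $|\tau-\tau_*(y)|\le c/2$, and likewise $|\tau'-\tau_*(y')|\le c/2$.

Put $h=\|y-y'\|$. All subgradients are bounded by (4) and (14), so we may assume $h$ is below a fixed constant that ensures $|\tau_*(y)-\tau_*(y')|\le c/2$. By symmetry, assume $\tau\le\tau'$.

If $\theta_i'>\theta_i$, then $y^T\xi_i\le\tau\le\tau'\le y'^T\xi_i$, so $\xi_i\in S(y,\tau,h)$. The two weight vectors have the same sum. Thus (14) gives
$$\sum_i(\theta_i-\theta_i')_+=\sum_i(\theta_i'-\theta_i)_+\le CN(h+\eta_N).\tag{18}$$
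Every sample with $\|\xi_i\|\le1/c$ and $\tau<y^T\xi_i<\tau'-h/c$ has $\theta_i=1$ and $\theta_i'=0$. By (5) and (17), there are at least $\frac c2N(\tau'-\tau-h/c)-C\log N$ such samples. Comparing with (18) yields
$$\tau'-\tau\le C(h+\eta_N).$$

Finally, if $\theta_i>\theta_i'$, then $\tau\le y^T\xi_i\le\tau'+h\|\xi_i\|$. So every sample with $\theta_i\ne\theta_i'$ lies in $S(y,\tau,C(h+\eta_N))$. The claim follows from (4) and (14). ∎

We can now prove the main result.

**Theorem V.4** *(Modulus of continuity of the robust controller):* Under Assumptions III.1 and III.2, the following hold w.o.p.

(i) The sampled program is strictly feasible on $\mathcal X$, and
$$\|u_N(x)-u_N(x')\|\le C\big(\|x-x'\|+\sqrt{\eta_N\|x-x'\|}\big)\quad\text{for all }x,x'\in\mathcal X.$$

(ii) For every $\xi\in\mathbb R^k$, any two solutions of (1) with $u=u_N(x)$ satisfy
$$\|x(t)-x'(t)\|\le\big(\|x(0)-x'(0)\|+\eta_N\big)e^{C\langle\xi\rangle t}$$
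for as long as both remain in $\mathcal X$.

*Proof.* By (6) and $r_N\to r$, w.o.p. $|g_N(y)-g_\infty(y)|\le\|y\|/(2B)$ for all $y$. So (8) holds, and Proposition IV.1 gives strict feasibility.

For $y\ne0$, we have $\partial g_N(y)=\partial\varphi_N(y/\|y\|)+(r_N/\epsilon)\,y/\|y\|$. The map $y\mapsto y/\|y\|$ is $2B$-Lipschitz on $\{\|y\|\ge1/B\}$. Proposition V.3 therefore gives (9) with $\eta=\eta_N$ and $L$ independent of $N$. Proposition V.1 proves (i).

For (ii), let $\delta(t)=\|x(t)-x'(t)\|$. By (i) and $\sqrt{\eta_N\delta}\le\delta+\eta_N$, we have $\dot\delta\le C\langle\xi\rangle(\delta+\eta_N)$ almost everywhere. Grönwall's inequality completes the proof. ∎

The square-root term can be removed by smoothing each sample at its own scale. Let $\psi(s)=(s+1)^2/4$ for $|s|\le1$ and $\psi(s)=(s)_+$ otherwise. With $h_i=\eta_N\langle\xi_i\rangle$, define
$$\Phi(y,\tau)=\tau+\frac1{\epsilon N}\sum_ih_i\,\psi\Big(\frac{y^T\xi_i-\tau}{h_i}\Big),\qquad\tilde\varphi_N(y)=\min_\tau\Phi(y,\tau).$$
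Let $\tilde u_N$ solve (7) with $g=\tilde g_N:=\tilde\varphi_N+(r_N/\epsilon)\|\cdot\|$. This program is again an SOCP, because $\psi(s)=\min\{v^2/4+z:\ v+z\ge s+1,\ z\ge0\}$.

**Proposition V.5** *(A nearby uniformly Lipschitz controller):* Under Assumptions III.1 and III.2, w.o.p. the controller $\tilde u_N$ is defined and $C$-Lipschitz on $\mathcal X$, satisfies the original constraints (3), and obeys $\sup_{\mathcal X}\|\tilde u_N-u_N\|\le C\eta_N$. In particular, its closed-loop solutions are unique while they remain in $\mathcal X$.

*Proof.* Work on the event used for Theorem V.4. We have $0\le\psi(s)-(s)_+\le\frac14\mathbf 1\{|s|\le1\}$. Evaluating $\Phi$ at a minimizer in (2) and applying (14) gives
$$0\le\tilde g_N-g_N\le C\eta_N\ \text{ everywhere},\qquad\tilde g_N(y)-g_N(y)\le C\eta_N^2\ \text{ if }\|y\|\ge1/B.\tag{19}$$
Thus $\tilde g_N$ satisfies (8) for large $N$, and $\tilde u_N$ exists and satisfies (3).

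The function $\Phi(\cdot,\tau)$ is continuously differentiable and piecewise quadratic. For $\|y\|\ge1/(2B)$ and any $\tau$, (14) bounds the norm of its Hessian by
$$\frac1{\epsilon N}\sum_{i:\ |y^T\xi_i-\tau|\le h_i}\frac{\|\xi_i\|^2}{2h_i}\le\frac{C(2B\eta_N+\eta_N)}{\eta_N}\le C.$$
Let $\|y\|\ge1/B$, let $\tau$ minimize $\Phi(y,\cdot)$, and put $\zeta=\nabla_y\Phi(y,\tau)$. Then
$$\tilde\varphi_N(y+v)\le\tilde\varphi_N(y)+\zeta^Tv+C\|v\|^2\quad\text{for }\|v\|\le1/(2B).$$
In particular, $\zeta$ is the only subgradient at $y$. If $\zeta'\in\partial\tilde\varphi_N(y')$ and $\|v\|=\|y'-y\|\le1/(4B)$, then
$$\zeta'^Tv\le\tilde\varphi_N(y'+v)-\tilde\varphi_N(y')\le\zeta^Tv+4C\|v\|^2.$$
Hence $\|\zeta-\zeta'\|\le4C\|y-y'\|$. For more distant pairs, a bound of this form follows from boundedness of the subgradients. So $\tilde g_N$ satisfies (9) with $\eta=0$, and Proposition V.1 shows that $\tilde u_N$ is $C$-Lipschitz.

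Now fix $x\in\mathcal X$. By (19) and Proposition IV.1(ii), $\Gamma_l^{\tilde g_N}(x,u_N)\le C\eta_N^2$ for all $l$. Take $\hat u$ from Proposition IV.1(i) applied to $\tilde g_N$. Then $(1-s)u_N+s\hat u$ satisfies the smoothed constraints for some $s\le C\eta_N^2$. Since $u_N$ is the projection of $\kappa$ onto a convex set containing $\tilde u_N$,
$$\|\tilde u_N-u_N\|^2\le\|\tilde u_N-\kappa\|^2-\|u_N-\kappa\|^2\le C\eta_N^2.\qquad∎$$

The deterministic estimate also applies in the regime considered in [1].

**Proposition V.6** *(Risk levels at most $1/N$):* Let $k\ge2$, $\epsilon=\epsilon_N\le1/N$ and $r_N/\epsilon_N\to\rho<\infty$. Suppose the support $\Xi$ of $\mathbb P^*$ is a convex body with $C^2$ boundary of positive curvature, on which $\mathbb P^*$ has a density bounded away from zero. Let $\sigma$ be the support function of $\Xi$, and suppose Assumption III.2 holds for $g_\infty=\sigma+\rho\|\cdot\|$. Then w.o.p. $u_N$ satisfies (10) with $\eta=((\log N)/N)^{1/(k+1)}$.

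*Proof.* Here $\varphi_N(y)=\max_iy^T\xi_i$. A cap of $\Xi$ of small height $\beta$ has probability at least $\beta^{(k+1)/2}/C$ and diameter at most $C\sqrt\beta$. By (5), w.o.p. every cap of height $C\eta^2$ contains a sample, as in [17]. Hence $0\le\sigma(y)-\varphi_N(y)\le C\eta^2\|y\|$, which gives (8) for large $N$.

For unit $y$, each $\zeta\in\partial\varphi_N(y)$ lies in the cap of that height in direction $y$. Therefore $\|\zeta-\nabla\sigma(y)\|\le C\eta$. Since $\nabla\sigma$ is Lipschitz on the unit sphere, (9) holds and Proposition V.1 applies. ∎

## VI. A Worst-Case Example

This section shows that the orders in Theorem V.4 and Proposition V.5 are attained. Consider
$$\dot x_1=1,\qquad\dot x_2=-2u_2,\qquad\dot x_3=u_1-2-x_3-\xi^{(1)}-\xi^{(2)}(x_2+x_1u_2),\tag{20}$$
with safe set $\{x_3\ge0\}$, the single CBF condition $\dot x_3+x_3\ge0$, and $\kappa=0$. Let $p(\xi)$ be proportional to $e^{-\|\xi\|^a}$ on $\mathbb R^2$. The constraint is strictly feasible for large $u_1$, and $R_1(x)^T\underline u=(1,x_2+x_1u_2)$ never vanishes. So for fixed $\epsilon$ and convergent radii, both assumptions hold on every compact set.

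**Theorem VI.1** *(Optimality of the rate):* Fix $a\in(0,1]$, $\epsilon\in(0,1)$ and convergent radii $r_N\ge0$. There are a cube $\mathcal X$ and $c>0$ such that, with probability tending to one, the following hold for (20).

(i) For every $\delta\in(0,c\eta_N]$, there are $x,x'\in\mathcal X$ with $\|x-x'\|=\delta$ and $\|u_N(x)-u_N(x')\|\ge\sqrt{c\eta_N\delta}$.

(ii) For every $\xi$ with $\|\xi\|\le1$, two closed-loop solutions start at the same state, remain in $\mathcal X$ on $[0,1]$, and are at least $c\eta_N$ apart at $t=1$.

(iii) Every $L$-Lipschitz map $v:\mathcal X\to\mathbb R^2$ with $L\ge1$ satisfies $\sup_{\mathcal X}\|v-u_N\|\ge c\eta_N/(8L)$.

*Proof.* *Step 1: a large kink.* Associate with sample $i$ the line $\omega\mapsto\xi_i^{(1)}+\omega\xi_i^{(2)}$. Almost surely, distinct pairs of lines cross at distinct values of $\omega$. Away from crossings, the weights (4) for $y=(1,\omega)$ are determined by the ranks of the lines. They take only the values $0$, $\epsilon N-\lfloor\epsilon N\rfloor$ and $1$.

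Call a crossing *critical* if it changes the weights. At a critical crossing, the number of other lines above the crossing point lies in $(\epsilon N-2,\epsilon N)$. Conditionally on the two crossing lines, this number is binomial with $N-2$ trials. The probability that such a variable equals $j$ is largest for success probability $j/(N-2)$. For $j=\epsilon N+O(1)$, Stirling's formula bounds it by $C/\sqrt N$.

Put $\rho_1=(0.8\log N)^{1/a}$ and $\rho_2=(0.9\log N)^{1/a}$. We have $\mathbb P^*(\xi^{(2)}>\rho_1)\le N^{-0.8+o(1)}$. The expected number of critical crossings between two lines of slope above $\rho_1$ is thus at most
$$N^2\cdot N^{-1.6+o(1)}\cdot CN^{-1/2}\to0.$$
On the other hand, the square $[0,1]\times[\rho_2,\rho_2+1]$ has probability at least $N^{-0.9}/C$. With probability tending to one, therefore, no such crossing exists and the square contains a sample.

The line of that sample has value at most $1-\rho_2$ at $\omega=-1$ and at least $\rho_2$ at $\omega=1$. The thresholds at $\omega=\pm1$ converge in probability to finite quantiles. So, with probability tending to one, the weight of this line passes from $0$ to $1$ on $[-1,1]$. Since the weight takes at most three values, it increases by at least $1/2$ at some crossing $\omega_0\in[-1,1]$. The line that loses this weight has slope at most $\rho_1$. By (4), the slope of $\varphi_N(1,\cdot)$ jumps at $\omega_0$ by at least
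$$\frac{\rho_2-\rho_1}{2\epsilon N}=c\eta_N,\qquad c:=\frac{0.9^{1/a}-0.8^{1/a}}{2\epsilon}.$$

*Step 2: the controller near the kink.* Let $f(\omega)=2+g_N(1,\omega)$ and $H=\frac12(f)_+^2$, both convex. The constraint reads $u_1\ge f(x_2+x_1u_2)$. The optimal $u_2$ therefore minimizes
$$\tfrac12u_2^2+H(x_2+x_1u_2).\tag{21}$$
The CVaR dominates the mean, and $\mathbb P^*$ is centered. By the law of large numbers, with probability tending to one, $1\le f\le C$ on $[-1,1]$ and the subgradients of $f$ are bounded by $C$. Then $\partial H(\omega_0)=f(\omega_0)\,\partial f(\omega_0)$ contains an interval $J\subset[-C,C]$ of length $c\eta_N$.

Let $s\in J$ and $x_2=\omega_0+sx_1^2$. The input $u_2=-sx_1$ satisfies $x_2+x_1u_2=\omega_0$ and $0\in u_2+x_1\partial H(\omega_0)$. So it minimizes (21), and
$$u_N(x_1,\ \omega_0+sx_1^2,\ x_3)=\big(f(\omega_0),\,-sx_1\big)\quad\text{for all }s\in J.\tag{22}$$

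*Step 3: the lower bounds.* Take $x_3=0$, $x_1\in(0,1]$, and the two endpoints of $J$ in (22). The two states are $c\eta_Nx_1^2$ apart, and their inputs are $c\eta_Nx_1$ apart. Choosing $x_1=\sqrt{\delta/(c\eta_N)}$ proves (i).

At one of these two states, an $L$-Lipschitz map differs from $u_N$ by at least $c\eta_N(x_1-Lx_1^2)/2$. Choosing $x_1=1/(2L)$ proves (iii).

For (ii), let $x_3$ solve $\dot x_3=f(\omega_0)-2-x_3-\xi^{(1)}-\xi^{(2)}\omega_0$ with $x_3(0)=0$. By (22), the curve $(t,\ \omega_0+st^2,\ x_3(t))$ is a closed-loop solution for every $s\in J$. These solutions share their initial state, and the two extreme ones are $c\eta_N$ apart at $t=1$. All states used above lie in a cube independent of $N$. ∎

**Remark VI.2** *(Gaussian samples):* Any kink of $\varphi_N(1,\cdot)$ in $[-1,1]$ suffices for Steps 2 and 3 to rule out local Lipschitz continuity and uniqueness. For standard Gaussian samples, this piecewise affine function converges to a positive multiple of $\sqrt{1+\omega^2}$. It therefore has such a kink with probability tending to one. We do not claim that the logarithm in $\eta_N$ is needed for this particular distribution. •

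## VII. Conclusions

For a fixed risk level, a light-tailed density, and a strictly feasible nondegenerate limit program, the distributionally robust controller has worst-case modulus of continuity of order $\delta+\sqrt{\eta_N\delta}$. Sampling can destroy uniqueness of closed-loop solutions, but over bounded times they spread by at most order $\eta_N$. A smoothed SOCP restores uniform Lipschitz continuity with a change in the input of the smallest possible order. We have not made the constants or the required sample size explicit, and we have not determined the optimal rate for risk levels that vanish with $N$.
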